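# Globally Optimal Length-Scale Tuning in Polylogarithmically Many Trainings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hyper-parameter tuning is a standard application of Gaussian process optimization. Its regret bounds assume that the objective has a known norm in a known reproducing kernel Hilbert space, and tuning problems come with neither. We remove this assumption for the length-scales of Gaussian kernel ridge regression, and we determine how many trainings the problem requires. Consider any $n$ points with bounded labels, a fixed number $p$ of length-scales, and ridge parameter $1/n$. If the input dimension is $O(\log n)$, then $O(\log^{2p}n)$ trainings locate a global optimum of the validation error to accuracy $1/n$, and every deterministic black-box method needs this many. In arbitrary input dimension, $O(\log^{4p}n)$ trainings suffice. The upper bounds also hold for the marginal likelihood. For a Nyström model whose approximation error is $\kappa$ times the ridge term, the worst-case cost of high-accuracy tuning is $\kappa^{p/2}$, up to logarithmic factors in fixed dimension. A coarse sketch can therefore raise the cost from polylogarithmic to polynomial. We also prove nearly matching regret bounds for noisy evaluations.

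## 1 INTRODUCTION

Choosing the hyper-parameters of a learning method means maximizing a non-convex function, each evaluation of which requires training a model. Gaussian process (GP) optimization addresses such problems with regret guarantees (Srinivas et al., 2010). It has been made more scalable by sketching (Calandriello et al., 2019) and by adaptive discretization (Shekhar and Javidi, 2018). Rando et al. (2022) combine these ideas in Ada-BKB and use it to tune the length-scales of FALKON (Rudi et al., 2017), a Nyström version of kernel ridge regression (KRR).

Their theorem is not known to cover this application. It requires the objective to lie in a given reproducing kernel Hilbert space (RKHS) with a known norm, and in the experiments the norm is heuristically set to one. Methods that adapt to an unknown norm (Berkenkamp et al., 2019) still have bounds that depend on it. This leaves two questions. Does the tuning objective satisfy the assumption with useful constants? How many trainings are needed to optimize it globally?

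Work on tuning itself gives partial answers. Cross-validation can have several local optima already for the penalty of linear ridge regression (Stephenson et al., 2021). That scalar problem can be solved exactly because the objective is rational, with degree depending on the size of the data (Sharma, 2026). Approximate solution paths need a number of fits polynomial in the inverse accuracy (Giesen et al., 2014; Ndiaye et al., 2019). Meanti et al. (2022) tune Nyström models by gradient methods, and Meyer and Musco (2020) study the statistical cost of kernel tuning. For length-scales, the general bounds on the number of trainings that we know of are polynomial in the inverse accuracy or the inverse ridge parameter.

We show that polylogarithmic dependence on both is possible, for every data set with bounded labels. The main step is to continue the objective to complex length-scales on a region much wider than standard perturbation bounds allow. This yields an explicit RKHS and norm, so the assumption of Rando et al. becomes a theorem. A localization argument then removes all dependence on the input dimension. We complement these results with lower bounds, which identify the exact power of the logarithm for KRR in low dimension and the exact power of the sketching error for Nyström models.

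Section 2 defines the problem and Section 3 gives two algorithms. The guarantees are stated in Section 4, and Section 5 lists what remains open. All proofs are in the appendices.

## 2 PROBLEM SETUP

Let $X=[-1,1]^p$. The coordinates of an input $z\in\mathbb R^d$ are divided into blocks $z^{(0)},\dots,z^{(p)}$, where block $0$ is not tuned and may be empty. Define
$$\|z\|_x^2=|z^{(0)}|^2+\sum_{l=1}^pe^{x_l}|z^{(l)}|^2,\qquad k_x(z,z')=\exp(-\|z-z'\|_x^2).$$
The case $p=1$ is a single bandwidth, and $p=d$ is one length-scale per feature, as in Rando et al. Translating $X$ amounts to rescaling the data, so a larger search box can be covered by translates.

A training set consists of inputs $Z=(z_1,\dots,z_n)$ and labels $u\in[-1,1]^n$. Let $K_x=k_x(Z,Z)$ and $0<\lambda\le e^{-2}$. The *exact* KRR predictor is
$$g_x(z)=k_x(z,Z)(K_x+n\lambda I)^{-1}u.\tag{1}$$
Given $m$ centers $\tilde Z$ among the inputs and $0<\eta\le\lambda$, let $A_x=k_x(Z,\tilde Z)$ and $B_x=k_x(\tilde Z,\tilde Z)+m\eta I$. The *Nyström* predictor is
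$$g_x(z)=k_x(z,\tilde Z)(A_x^\top A_x+n\lambda B_x)^{-1}A_x^\top u.\tag{2}$$
This is the system solved by Algorithm 1 of Rudi et al. (2017), where $\eta$ is the machine precision. We say that the sketch has *level* $\kappa\ge1$ if
$$K_x-A_xB_x^{-1}A_x^\top\preceq(\kappa-1)\,n\lambda I\qquad\text{for all }x\in X.\tag{3}$$
Every sketch has level $1+1/\lambda$, so we assume $\kappa\le1+1/\lambda$. For exact KRR we set $\kappa=1$ and $\eta=\lambda$. In both cases,
$$q=\log(1/\eta),\qquad L=\sqrt{q(d+q)}.$$

A *tuning objective* is a function of one of two kinds. The first is
$$f(x)=-\mathbb E\,(g_x(z)-v)^2,\tag{4}$$
where the expectation is over any joint distribution of the training set, the centers and a validation example $(z,v)$ with $|v|\le1$. This includes $k$-fold and leave-one-out cross-validation. We call (4) a *hold-out objective* if the training set and centers are fixed and $(z,v)$ has finite support.

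The second kind is the log marginal likelihood per sample, up to an additive constant:
$$f(x)=-\frac1{2n}\Big(u^\top\Sigma_x^{-1}u+\log\det\frac{\Sigma_x}{n\lambda}\Big).\tag{5}$$
Here $\Sigma_x=K_x+n\lambda I$ in the exact case and $\Sigma_x=A_xB_x^{-1}A_x^\top+n\lambda I$ in the Nyström case.

An algorithm knows $p,d,\lambda,\eta,\kappa$ and accesses $f$ through evaluations. For a hold-out objective or a likelihood, one evaluation is one training. Let $x^*$ maximize $f$ on $X$. With exact evaluations, the goal is an $\varepsilon$-*maximizer*, meaning a point $\hat x$ with $f(x^*)-f(\hat x)\le\varepsilon$. With evaluations corrupted by conditionally $1$-sub-Gaussian noise, the goal is small regret $R_T=\sum_{t\le T}(f(x^*)-f(x_t))$. Unless stated otherwise, $c,C>0$ and all implied constants depend only on $p$.

## 3 ALGORITHM

Both algorithms model $f$ by a polynomial. They are standard, and the contribution lies in showing that a very low degree suffices.

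**From absolute to relative perturbations.** The required degree is governed by how far $f$ extends to complex $x$. The direct estimate $\|K_x-K_{x^0}\|\le Cn\|x-x^0\|_\infty$ keeps $K_x+n\lambda I$ invertible only up to distance of order $\lambda$. This leads to degree about $1/\lambda$. We instead measure the perturbation relative to the regularized kernel matrix.

**Definition 1.** A real symmetric matrix $G$ is *admissible* for a kernel $k$ and a list of inputs $Z$ if $G\succeq k(Z,Z)$ and $a^*Ga\ge\eta\|a\|_1^2$ for every complex vector $a$.

For real $x$, the matrices $K_x+n\lambda I$ and $B_x$ are admissible for $k_x$ by Cauchy–Schwarz. So is the scalar $1$ for a single input.

**Lemma 1.** Let $x^0\in\mathbb R^p$, and let $G,G'$ be admissible for $k_{x^0}$ and lists $Z,Z'$. If $x\in\mathbb C^p$ and $\|x-x^0\|_\infty\le\rho\le1/(25L)$, then
$$\big\|G^{-1/2}\big(k_x(Z,Z')-k_{x^0}(Z,Z')\big)G'^{-1/2}\big\|\le15\rho L.$$

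The proof is in Appendix B.1.

**Choice of the degree.** Let $\mathcal P_D$ be the space of polynomials of degree less than $D$ in each variable. For suitable constants $C_1,C_2\ge1$ and $\varepsilon\in(0,1)$, define
$$D_\varepsilon=\Big\lceil C_1\sqrt\kappa\,L\log\frac{L}{\lambda\varepsilon}\Big\rceil.\tag{6}$$
For exact KRR, $D_\varepsilon$ denotes the smaller of (6) and
$$\Big\lceil C_2\log\frac1\lambda\,\log^3\frac1{\lambda\varepsilon}\Big\rceil.\tag{7}$$

**Algorithm 1 (exact evaluations).**

1. Set $D=D_\varepsilon$. Evaluate $f$ on the grid $\{\cos\frac{(2i-1)\pi}{2D}:1\le i\le D\}^p$.
2. Compute the interpolant in $\mathcal P_D$ and return an $\varepsilon$-maximizer of it.

**Noisy evaluations.** Here we use phased elimination, following Lattimore et al. (2020). Let $N=D^p$. A *design* on a compact set $A\subseteq X$ is a probability measure $\pi$ on at most $N^2$ points of $A$ such that $\max_AP^2\le N\int P^2d\pi$ for all $P\in\mathcal P_D$. Designs exist by the theorem of Kiefer and Wolfowitz (1960).

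**Algorithm 2 (noisy evaluations).** Set $D=D_{1/T}$ and $A_0=X$. For $j=0,1,\dots$, until $T$ evaluations have been made:

1. Set $n_j=4^jN^2$ and $e_j=C\sqrt{N\log(N/\delta)/n_j}$.
2. Choose a design $\pi$ on $A_j$, and evaluate each support point $x$ exactly $\lceil n_j\pi(x)\rceil$ times.
3. Fit $\hat P\in\mathcal P_D$ to these observations by least squares.
4. Set $A_{j+1}=\{x\in A_j:\hat P(x)\ge\max_{A_j}\hat P-2e_j\}$.

## 4 MAIN RESULTS

Theorems 1 and 2 describe the regularity of tuning objectives. Theorems 3 and 4 turn it into guarantees for the two algorithms, and Theorem 5 gives the lower bounds.

### 4.1 Regularity Analysis

Let $\Omega_\rho$ be the set of points of $\mathbb C^p$ at $\ell_\infty$ distance less than $\rho$ from $X$.

**Theorem 1 (Analyticity).** Every tuning objective extends holomorphically to $\Omega_\rho$, where
$$\rho=\frac1{300L\sqrt\kappa},$$
and satisfies $|f|\le9/\lambda$ there.

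Neither bound depends on the number of points, their distribution or their separation. Write $\mathsf T_j$ for the Chebyshev polynomials.

**Corollary 1 (RKHS Norm).** Let $\rho$ be as in Theorem 1, let $r=e^{-\rho/2}$, and define
$$k^\star(x,x')=\prod_{l=1}^p\Big((1-r)\sum_{j\ge0}r^j\,\mathsf T_j(x_l)\mathsf T_j(x_l')\Big).$$
Then $k^\star(x,x)\le1$ and the feature map of $k^\star$ is Lipschitz. Every tuning objective belongs to the RKHS of $k^\star$, with norm at most
$$F=\frac9\lambda\,(2400L\sqrt\kappa)^p.$$

Thus the FALKON objective satisfies the RKHS hypothesis and Assumptions 1 and 2 of Rando et al., with a kernel and a norm bound known in advance.

The quantity $L$ grows like $\sqrt d$. For exact KRR, this dependence disappears if we allow a small approximation error.

**Theorem 2 (Dimension-Free Regularity).** Let $f$ be a tuning objective of exact KRR and let $\varepsilon\in(0,1)$. There is a function within $\varepsilon$ of $f$ on $X$ that is holomorphic and bounded by $C\lambda^{-3}$ on $\Omega_\rho$, where
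$$\frac1\rho=C\log\frac1\lambda\,\log^2\frac1{\lambda\varepsilon}$$
and $C$ is an absolute constant.

### 4.2 Computational Cost Analysis

**Theorem 3 (Number of Trainings).** For every tuning objective, the interpolant of Algorithm 1 is within $\varepsilon$ of $f$ on all of $X$. Hence the algorithm returns a $3\varepsilon$-maximizer after $D_\varepsilon^p$ non-adaptive evaluations.

**Discussion on Computational Cost.** Suppose that $\lambda$ and $\varepsilon$ are inverse polynomial in $n$. For exact KRR, the number of trainings is
$$O(\log^{2p}n)\ \text{ if }d=O(\log n),\qquad O(\log^{4p}n)\ \text{ for every }d.$$
The trainings can run in parallel. For fixed $p$, the interpolant can be maximized in time polynomial in its degree and the number of bits of precision (Renegar, 1992). Global cross-validation and global likelihood maximization therefore cost a polylogarithmic factor more than one evaluation.

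### 4.3 Regret Analysis

**Theorem 4 (Regret Bound).** Let $f$ be a tuning objective, $\Delta=\max_Xf-\min_Xf$, $T\ge2$ and $N=D_{1/T}^p$. With probability at least $1-\delta$, Algorithm 2 satisfies
$$R_T\le C\sqrt{TN\log(N/\delta)}+2N^2\Delta.$$

Unlike the guarantees for GP-UCB, BKB and Ada-BKB, this bound assumes nothing about the smoothness or the norm of $f$.

### 4.4 Lower Bounds

**Theorem 5 (Lower Bounds).** The following hold for some $c=c(p)>0$. The evaluation bounds concern deterministic algorithms that return an $\varepsilon$-maximizer from exact evaluations. The regret bounds concern arbitrary randomized algorithms under standard Gaussian noise, and hold with probability at least $1/3$ on some objective. All hard objectives are of the form (4) and have $\Delta\le1$.

**(a) Exact KRR.** Let $d=p$, $n=\lceil1/\lambda\rceil$ and $\lambda,\varepsilon,1/T\le c$. On hold-out objectives, the worst-case number of evaluations is at least
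$$c\,\min\{\log(1/\lambda),\log(1/\varepsilon)\}^{2p},$$
and $R_T\ge c\sqrt T\,\min\{\log(1/\lambda),\log T\}^p$.

**(b) Nyström KRR.** Let $d=p+1$, with one untuned coordinate, and let $1/c\le\kappa\le1/\lambda$. For sketches of level $\kappa$:

- if $\varepsilon\le c\kappa^{-p}$, the worst-case number of evaluations is at least $c\kappa^{p/2}$;
- if $T\ge\kappa^{5p/2}/c$, then $R_T\ge c\sqrt{T\kappa^{p/2}}$.

If $\kappa\le c\lambda^{-2/(p+2)}$, both bounds hold already on hold-out objectives.

For exact KRR with $d=p$ and $\lambda=\varepsilon=1/n$, the optimal number of trainings is therefore $\Theta(\log^{2p}n)$. If $T$ is a fixed power of $n$, the optimal regret at constant confidence is $\sqrt T\log^pT$, up to a factor $\sqrt{\log\log T}$.

For Nyström models, the powers of $\kappa$ in Theorems 3 and 4 are optimal. At accuracy $\lambda^2$, a sketch can require order $\lambda^{-p/(p+2)}$ trainings, while exact KRR requires only $O(\log^{2p}(1/\lambda))$. Appendix C shows that leverage score sampling avoids this loss.

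## 5 CONCLUSION

For the length-scales of Gaussian KRR, the regularity assumed in GP optimization can be proved, and global tuning needs only polylogarithmically many trainings. Nyström models keep this property when the sketching error is comparable to the ridge term, and can lose it otherwise.

Several limitations remain. In unrestricted input dimension, the optimal exponent of $\log n$ is only known to lie between $2p$ and $4p$. The lower bounds use adversarial validation labels and centers, so identically distributed data and random centers may be easier. Finally, we have not optimized constants or run experiments, and tensor grids are impractical for large $p$.

## References

Avron, H., Kapralov, M., Musco, C., Musco, C., Velingker, A., and Zandieh, A. (2017). Random Fourier features for kernel ridge regression: Approximation bounds and statistical guarantees. *ICML*.

Berkenkamp, F., Schoellig, A. P., and Krause, A. (2019). No-regret Bayesian optimization with unknown hyperparameters. *JMLR*, 20.

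Bloom, T., Bos, L., Calvi, J.-P., and Levenberg, N. (2012). Polynomial interpolation and approximation in $\mathbb C^d$. *Ann. Polon. Math.*, 106.

Calandriello, D., Carratino, L., Lazaric, A., Valko, M., and Rosasco, L. (2019). Gaussian process optimization with adaptive sketching: Scalable and no regret. *COLT*.

Cohen, A., DeVore, R., and Schwab, C. (2011). Analytic regularity and polynomial approximation of parametric and stochastic elliptic PDEs. *Anal. Appl.*, 9.

Combes, J.-M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.*, 34.

Fornberg, B. and Wright, G. (2004). Stable computation of multiquadric interpolants for all values of the shape parameter. *Comput. Math. Appl.*, 48.

Giesen, J., Laue, S., and Wieschollek, P. (2014). Robust and efficient kernel hyperparameter paths with guarantees. *ICML*.

Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.*, 12.

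Lattimore, T., Szepesvári, C., and Weisz, G. (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.

Meanti, G., Carratino, L., De Vito, E., and Rosasco, L. (2022). Efficient hyperparameter tuning for large scale kernel ridge regression. *AISTATS*.

Meyer, R. A. and Musco, C. (2020). The statistical cost of robust kernel hyperparameter tuning. *NeurIPS*.

Musco, C. and Musco, C. (2017). Recursive sampling for the Nyström method. *NeurIPS*.

Ndiaye, E., Le, T., Fercoq, O., Salmon, J., and Takeuchi, I. (2019). Safe grid search with optimal complexity. *ICML*.

Rando, M., Carratino, L., Villa, S., and Rosasco, L. (2022). Ada-BKB: Scalable Gaussian process optimization on continuous domains by adaptive discretization. *AISTATS*. arXiv:2106.08598.

Renegar, J. (1992). On the computational complexity of approximating solutions for real algebraic formulae. *SIAM J. Comput.*, 21.

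Rudi, A., Carratino, L., and Rosasco, L. (2017). FALKON: An optimal large scale kernel method. *NeurIPS*.

Scarlett, J., Bogunovic, I., and Cevher, V. (2017). Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*.

Sharma, D. (2026). Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887.

Shekhar, S. and Javidi, T. (2018). Gaussian process bandits with adaptive discretization. *Electron. J. Stat.*, 12.

Srinivas, N., Krause, A., Kakade, S., and Seeger, M. (2010). Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*.

Stephenson, W. T., Frangella, Z., Udell, M., and Broderick, T. (2021). Can we globally optimize cross-validation loss? Quasiconvexity in ridge regression. *NeurIPS*.

Trefethen, L. N. (2013). *Approximation Theory and Approximation Practice*. SIAM.

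## A AUXILIARY RESULTS

For a random variable, $\|\cdot\|_{L^s}$ denotes its $s$-th moment norm.

**Proposition 1 (Spectral reweighting).** Let $\omega\in\mathbb R^d$ and $w\in\mathbb C$ be jointly random, and let
$$k(z,z')=\mathbb E\,e^{i\langle\omega,z-z'\rangle},\qquad k'(z,z')=\mathbb E\,w\,e^{i\langle\omega,z-z'\rangle}.$$
If $G,G'$ are admissible for $k$ and $Z,Z'$, then
$$\|G^{-1/2}(k'(Z,Z')-k(Z,Z'))G'^{-1/2}\|\le e\,\|w-1\|_{L^q}.$$

*Proof.* Take $a,b$ with $a^*Ga=b^*G'b=1$. Put $\hat a=\sum_ja_je^{-i\langle\omega,z_j\rangle}$, and define $\hat b$ likewise. Then
$$a^*(k'(Z,Z')-k(Z,Z'))b=\mathbb E\,(w-1)\overline{\hat a}\,\hat b.$$
Admissibility gives $\mathbb E|\hat a|^2\le1$ and $|\hat a|^2\le1/\eta$, and the same for $\hat b$. So $|\hat a\hat b|$ has mean at most $1$ and is bounded by $1/\eta$. Its $L^{q/(q-1)}$ norm is therefore at most $\eta^{-1/q}=e$. Hölder's inequality completes the proof. ∎

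**Proposition 2 (Chebyshev expansion).** Let $h$ be holomorphic with $|h|\le\Gamma$ on $\Omega_\rho$, where $\rho\le1$. Its tensor Chebyshev coefficients satisfy $|c_\alpha|\le2^p\Gamma e^{-\rho|\alpha|/2}$. On $X$, it is within $p\Gamma(8/\rho)^pe^{-\rho D/2}$ of $\mathcal P_D$.

*Proof.* For real $\vartheta,s$ with $|s|\le\rho/2$, we have $|\cos(\vartheta+is)-\cos\vartheta|\le e^{\rho/2}-1<\rho$. Shifting contours in the Fourier coefficients of $h(\cos\vartheta_1,\dots,\cos\vartheta_p)$ gives the first claim. For the second, sum over $\max_l\alpha_l\ge D$ and use $1-e^{-\rho/2}\ge\rho/4$. ∎

The next argument is classical; see Bloom et al. (2012).

**Proposition 3 (Norming sets).** Let $N=D^p$. Every compact $A\subseteq X$ has a subset $A'$ of at most $N^2$ points such that $\max_A|P|\le e^p\max_{A'}|P|$ for all $P\in\mathcal P_D$.

*Proof.* The restrictions of $\mathcal P_{D^2}$ to $A$ form a space of dimension at most $N^2$. Choose $A'$ to maximize the modulus of the evaluation determinant of a basis. By Cramer's rule, the associated Lagrange functions are bounded by $1$ on $A$. Interpolating $P^D$ gives $\max_A|P|\le N^{2/D}\max_{A'}|P|$. Finally, $N^{2/D}=D^{2p/D}\le e^p$. ∎

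For the lower bounds, fix the model, either exact or Nyström of level $\kappa$. An *atom* is a function $\psi(x)=g_x(z)$ determined by a training set, its centers if any, and a test input $z$. A *unit combination* is a finite linear combination whose coefficients have $\ell_1$ norm at most $1$.

**Proposition 4 (From bumps to hard objectives).** Let $C_0\ge1$, $\beta\in(0,1]$ and $J\ge C$, where constants may now also depend on $C_0$. There are $M\asymp J^p$ points $x^j\in X$, depending only on $p,C_0,J$, with the following property. Suppose that each $\Psi_j$ is a real unit combination of atoms bounded by $C_0$, and that
$$\Psi_j(x^j)\ge\beta,\qquad|\Psi_j(x)|\le C_0\beta\,(1+J\|x-x^j\|_\infty)^{-p-1}\quad(x\in X).\tag{8}$$
Then, in the sense of Theorem 5:

- at least $cJ^p$ evaluations are needed if $\varepsilon\le c\beta^2J^{-2p}$;
- $R_T\ge c\sqrt{TJ^p}$ if $T\ge CJ^{5p}\beta^{-4}$.

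If all atoms share one training set and one set of centers, the hard objectives are hold-out objectives.

*Proof.* Partition $X$ into $M\ge4$ equal cubes $X_j$ with centers $x^j$ and side between $C'/J$ and $2C'/J$. Scale each $\Psi_j$ down so that $\Psi_j(x^j)=\beta$. The envelope in (8) is summable over a $p$-dimensional lattice, so for large $C'$,
$$\sum_{l\ne j}|\Psi_l(x)|\le\beta/4\qquad(x\in X_j).\tag{9}$$

Write $\Psi_j=\sum_ic_{ji}\psi_i$, and choose probabilities $\pi_i\ge M^{-1}\sum_j|c_{ji}|$. Fix $y\in[-1,1]^M$ and $\alpha\in(0,1]$. Draw atom $i$ with probability $\pi_i$ and multiply its training labels by $\alpha$. Draw its validation label from $\{\pm1\}$ with mean $(M\pi_i)^{-1}\sum_jy_jc_{ji}$. Predictions are linear in the training labels, so (4) becomes
$$f_y=f_0+\frac s\beta\sum_jy_j\Psi_j,\qquad f_0=-1-\alpha^2\sum_i\pi_i\psi_i^2,\qquad s=\frac{2\alpha\beta}M.$$
We restrict to $s\le s_0=\beta^2/(MC_0)^2$. Then $f_0$ oscillates by at most $\alpha^2C_0^2\le s/4$, and every $f_y$ has $\Delta\le1$.

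*Exact evaluations.* Take $s=s_0$. Suppose that an algorithm makes at most $M-2$ evaluations on $f_0$ and returns $\hat x$. Some nonzero $y$ makes $\sum_jy_j\Psi_j$ vanish at all queried points and at $\hat x$. Normalize it so that $y_j=\|y\|_\infty=1$ for some $j$. The algorithm also returns $\hat x$ on $f_y$, while (9) gives
$$f_y(x^j)-f_y(\hat x)\ge s-s/4-s/4=s_0/2.$$

*Noisy evaluations.* We use the usual testing argument, as in Scarlett et al. (2017). Let $\mathbb P_0$ be the law of the interaction with $f_0$, and let $\mathbb P_j$ be the law when $y$ is the $j$-th unit vector. By (8) and (9), $\sum_j\Psi_j^2\le\beta^2(C_0^2+1)$. Hence
$$\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le Ts^2(C_0^2+1)/2.$$
Choose $s^2=M/(4T(C_0^2+1))$, which is at most $s_0^2$ by the assumption on $T$. Let $T_j$ count the evaluations in $X_j$. The inequalities of Pinsker and Jensen give
$$\frac1M\sum_j\mathbb E_jT_j\le\frac TM+\frac T4\le\frac T2.$$
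Thus $\mathbb P_j(T_j\le3T/4)\ge1/3$ for some $j$. By (9), every evaluation outside $X_j$ has regret at least $s/2$ under $\mathbb P_j$. So $R_T\ge Ts/8$ with probability at least $1/3$. ∎

## B PROOFS OF MAIN RESULTS

### B.1 Proof of Lemma 1

Let $l(j)$ be the block of coordinate $j$, and put $x_0=x^0_0=0$. For $\xi\sim\mathcal N(0,I_d)$, define
$$\omega_j=\sqrt2\,e^{x^0_{l(j)}/2}\xi_j,\qquad\delta_j=x_{l(j)}-x^0_{l(j)},\qquad\zeta_j=e^{-\delta_j}-1.$$
By the Gaussian integral formula, $k=k_{x^0}$ and $k'=k_x$ have the form in Proposition 1, with $w=e^Y$ and
$$Y=-\frac12\sum_j\zeta_j(\xi_j^2-1)-\frac12\sum_j(\delta_j+\zeta_j).$$
Here $|\zeta_j|\le1.1\rho$ and $|\delta_j+\zeta_j|\le0.6\rho^2$.

Let $\xi'$ be an independent copy of $\xi$, and let $s\ge2$. The variable $\xi_j^2-\xi_j'^2$ has the law of $2\xi_j\xi_j'$. Symmetrizing and then conditioning on $\xi'$ gives
$$\Big\|\sum_j\zeta_j(\xi_j^2-1)\Big\|_{L^s}\le2\Big\|\sum_j\zeta_j\xi_j\xi_j'\Big\|_{L^s}\le2.2\rho\sqrt s\,\big\||\xi'|\big\|_{L^s}\le2.2\rho\sqrt{s(d+s)}.$$
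Since $\rho\sqrt d\le1$, it follows that $\|Y\|_{L^s}\le1.5\rho\sqrt{s(d+s)}$. In particular, $\|Y\|_{L^{jq}}\le1.5j\rho L$ for every integer $j\ge1$. Therefore
$$\|w-1\|_{L^q}\le\sum_{j\ge1}\frac{\|Y\|_{L^{jq}}^j}{j!}\le\sum_{j\ge1}(1.5e\rho L)^j\le5\rho L.$$
Proposition 1 and $5e<15$ give the lemma. ∎

### B.2 Proof of Theorem 1 and Corollary 1

Fix $x^0\in X$ and $\|x-x^0\|_\infty<\rho$. Let $\tau=15\rho L=1/(20\sqrt\kappa)$ and $G=K_{x^0}+n\lambda I$. Transposes below are not conjugated.

If $G'$ is admissible for $k_{x^0}$ and $Z'$, positive semidefiniteness of the kernel gives $|k_{x^0}(z,Z')G'^{-1/2}|\le1$. Lemma 1 then gives
$$|k_x(z,Z')G'^{-1/2}|\le1+\tau.\tag{10}$$

**Exact predictor.** By Lemma 1, $K_x+n\lambda I=G^{1/2}(I+E)G^{1/2}$ with $\|E\|\le\tau$. This matrix is invertible, so (1) is holomorphic in $x$. Using (10) and $|G^{-1/2}u|\le\lambda^{-1/2}$, we get $|g_x(z)|\le2\lambda^{-1/2}$.

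**Nyström predictor.** We absorb most of the perturbation into a change of basis. Put
$$B=B_{x^0},\qquad W=A_{x^0}B^{-1/2},\qquad S=G-WW^\top.$$
By (3), $0\preceq S\preceq\kappa n\lambda I$. Since $WW^\top$ and $S$ are both at most $G$,
$$\|W^\top G^{-1/2}\|\le1,\qquad\|SG^{-1/2}\|\le\sqrt{\kappa n\lambda}.$$
Lemma 1 gives $A_xB^{-1/2}=W+G^{1/2}E$ with $\|E\|\le\tau$. Writing $G^{1/2}=(WW^\top+S)G^{-1/2}$, we obtain
$$A_xB^{-1/2}=WP+SG^{-1/2}E,\qquad P=I+W^\top G^{-1/2}E,$$
where $\|P-I\|\le\tau$.

Let $Q=B^{-1/2}P^{-1}$. The last identity, together with Lemma 1 for the centers, yields
$$A_xQ=W+U,\qquad\|U\|\le\frac{\tau\sqrt{\kappa n\lambda}}{1-\tau}\le\frac{\sqrt{n\lambda}}{19},$$
$$Q^\top B_xQ=I+E',\qquad\|E'\|\le\frac{1+\tau}{(1-\tau)^2}-1<\frac16.$$
Let $V=W^\top W+n\lambda I$. Then $\|WV^{-1/2}\|\le1$ and $\|UV^{-1/2}\|\le1/19$, so
$$Q^\top(A_x^\top A_x+n\lambda B_x)Q=V^{1/2}(I+E'')V^{1/2},\qquad\|E''\|\le\frac2{19}+\frac1{19^2}+\frac16<\frac13.$$
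Thus (2) is holomorphic in $x$ and equals
$$k_x(z,\tilde Z)B^{-1/2}\,P^{-1}\,V^{-1/2}(I+E'')^{-1}V^{-1/2}(W+U)^\top u.$$
Its modulus is at most
$$\tfrac{21}{20}\cdot\tfrac{20}{19}\cdot(n\lambda)^{-1/2}\cdot\tfrac32\cdot\tfrac{20}{19}\cdot\sqrt n\le2\lambda^{-1/2}.$$

**Validation error.** In both cases, $(g_x(z)-v)^2$ is holomorphic on $\Omega_\rho$ and bounded by $9/\lambda$. Expectation preserves both properties.

**Likelihood.** We have $|u^\top\Sigma_x^{-1}u|\le3/\lambda$. In the Nyström case, this follows from the estimates above and the identity
$$n\lambda\Sigma_x^{-1}=I-A_x(A_x^\top A_x+n\lambda B_x)^{-1}A_x^\top.$$
In the exact and Nyström cases respectively, $\det(\Sigma_x/n\lambda)$ equals
$$\det\frac G{n\lambda}\,\det(I+E)\qquad\text{and}\qquad\det\frac V{n\lambda}\,\frac{\det(I+E'')}{\det(I+E')}.$$
It has no zero on the convex set $\Omega_\rho$, so it has a holomorphic logarithm that is real on $X$. The logarithm of the first factor lies in $[0,1/\lambda]$, because $\operatorname{tr}K_{x^0}=n$. By the series for $\operatorname{tr}\log(I+\cdot)$, the other factors contribute at most $n$ in modulus. Hence (5) is bounded by $9/\lambda$. ∎

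**Corollary 1.** The bounds $|\mathsf T_j|\le1$ and $|\mathsf T_j'|\le j^2$ give the claims about $k^\star$. By Proposition 2 with $\Gamma=9/\lambda$, the squared RKHS norm of $f$ is
$$(1-r)^{-p}\sum_\alpha c_\alpha^2r^{-|\alpha|}\le4^p\Gamma^2(1-r)^{-2p}\le\Gamma^2(8/\rho)^{2p}=F^2.\qquad∎$$

### B.3 Proof of Theorem 2

We show that a prediction depends essentially only on nearby inputs, and that a predictor built from nearby inputs is analytic on a dimension-free region. Translate the test input to the origin. Steps 1–3 apply to any list of at most $n$ inputs, with ridge term $n\lambda$.

**Step 1: decay of the weights.** Fix $x\in X$. Put $G=K_x+n\lambda I$, $k_0=k_x(Z,0)$ and $b=G^{-1}k_0$, so that $g_x(0)=b^\top u$. For this step, rescale the coordinates so that $\|\cdot\|_x$ is the Euclidean norm.

Let $|a|=1/(6\sqrt q)$. The kernel $k_x(z,z')e^{\langle a,z-z'\rangle}$ has the form in Proposition 1, with $\omega=\sqrt2\xi$ and
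$$w=\exp\big(-i\langle a,\xi\rangle/\sqrt2+|a|^2/4\big),\qquad\|w-1\|_{L^q}\le|a|\sqrt q=\tfrac16.$$
With $\Theta=\operatorname{diag}(e^{\langle a,z_i\rangle})$, it follows that $\Theta G\Theta^{-1}=G^{1/2}(I+E)G^{1/2}$, where $\|E\|\le e/6<1/2$.

All entries of $\Theta K_x\Theta^{-1}$ and $\Theta k_0$ lie in $[0,2]$. Therefore $|\Theta b|\le4/(\lambda\sqrt n)$. Substituting this bound into
$$n\lambda\,\Theta b=\Theta k_0-(\Theta K_x\Theta^{-1})\Theta b$$
gives $|(\Theta b)_i|\le10/(n\lambda^2)$. For each $i$, choose $a$ in the direction of $z_i$. Returning to the original coordinates, where $\|z\|_x\ge|z|/2$, we get
$$|b_i|\le\frac{10}{n\lambda^2}\exp\Big(-\frac{|z_i|}{12\sqrt q}\Big).$$

**Step 2: truncation.** Let $\mathcal I=\{i:|z_i|\le R\}$, a set that does not depend on $x$. Let $b^R$ be the weight vector computed from these inputs alone, extended by zero. Then
$$G_{\mathcal I\mathcal I}(b^R-b)_{\mathcal I}=(K_x)_{\mathcal I\mathcal I^c}\,b_{\mathcal I^c}.$$
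Each entry on the right is at most $\|b_{\mathcal I^c}\|_1$ in modulus. Hence
$$\|b^R-b\|_1\le(1+1/\lambda)\|b_{\mathcal I^c}\|_1\le20\lambda^{-3}e^{-R/(12\sqrt q)}.\tag{11}$$

**Step 3: analyticity in a ball.** Suppose that all inputs satisfy $|z_i|\le R$, with $R^2\ge q$. Let $x=x^0+\delta$, where $x^0\in X$ and $\|\delta\|_\infty<\rho=1/(40R^2)$. Put $t_l=e^{x_l^0}$ and $h(z)=\exp(\|z\|_{x^0}^2-\|z\|_x^2)$. Expanding the exponentials of the inner products gives
$$k_x(z,z')=h(z)h(z')\sum_{j\in\mathbb N^p}e^{\delta\cdot j}k^{[j]}(z,z'),$$
$$k^{[j]}(z,z')=e^{-|z^{(0)}-z'^{(0)}|^2}\prod_{l=1}^pe^{-t_l(|z^{(l)}|^2+|z'^{(l)}|^2)}\frac{(2t_l\langle z^{(l)},z'^{(l)}\rangle)^{j_l}}{j_l!}.$$

Each $k^{[j]}$ is positive semidefinite. For $|j|\le40R^2$, the coefficient $e^{\delta\cdot j}$ has positive real part. Moreover, $s\mapsto\sum_{|j|=s}k^{[j]}(z_i,z_i)$ is a Poisson distribution with mean at most $2eR^2$. Bounding norms by traces and using the Poisson moment generating function, the terms with $|j|>40R^2$ form a matrix of norm at most
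$$n\exp\big(-20R^2+2e(e-1)R^2\big)\le n\lambda/4.$$

Let $\mathsf H=\operatorname{diag}(h(z_i))$. Since $|\log h(z_i)|\le0.075$, we have $\operatorname{Re}h(z_i)^{-2}\ge3/4$. Consequently,
$$\mathsf H^{-1}(K_x+n\lambda I)\mathsf H^{-1}\ \text{ has Hermitian part at least }\ (n\lambda/2)I.\tag{12}$$
Thus $\|(K_x+n\lambda I)^{-1}\|\le3/(n\lambda)$. As $|k_x|\le1$, the vector $b^R$ is holomorphic on $\Omega_\rho$ with $\|b^R\|_1\le3/\lambda$.

**Step 4: the objectives.** Take $R=C\sqrt q\log(1/(\lambda\varepsilon))$. In (4), replace each prediction by its truncation. By (11) and Step 3, the resulting function has the required properties.

For (5), let $\gamma_i$ be the prediction at $z_i$ from the first $i-1$ examples, with ridge term $n\lambda$. Let $s_i=1+n\lambda-k_0^\top b$ be the corresponding Schur complement. Successive conditioning gives
$$f=-\frac1{2n}\sum_{i=1}^n\Big(\frac{(u_i-\gamma_i)^2}{s_i}+\log\frac{s_i}{n\lambda}\Big).$$
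Truncate the $i$-th term around $z_i$. For real $x$, we have $|\gamma_i|\le1/\lambda$ and $s_i\ge\lambda$ both before and after truncation. Each term therefore changes by at most $C\lambda^{-4}$ times the bound in (11).

For complex $x$, apply (12) to the truncated list with $z_i=0$ appended. Since $h(0)=1$, the Schur complement is unchanged by $\mathsf H$. It equals the quadratic form of the matrix in (12) at a vector whose last entry is $1$, so $\operatorname{Re}s_i\ge n\lambda/2$. Also $|s_i|\le1+n\lambda+3/\lambda$. Each truncated term is therefore holomorphic and $O(\lambda^{-3})$. ∎

### B.4 Proof of Theorem 3

Interpolation on the grid of Algorithm 1 has Lebesgue constant at most $(1+\log D)^p$ (Trefethen, 2013, Chapter 15). Its error is thus at most $2(1+\log D)^p$ times the distance from $f$ to $\mathcal P_D$.

By Theorem 1 and Proposition 2, a degree of order $\rho^{-1}\log(1/(\rho\lambda\varepsilon))$ suffices. Since $\kappa\le1+1/\lambda$, this gives (6).

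For (7), apply Theorem 2 with accuracy $\varepsilon'=(\lambda\varepsilon)^{C'}$. Proposition 2 places $f$ within $2\varepsilon'$ of $\mathcal P_D$ for $D\asymp q\log^3(1/\varepsilon')$. The interpolation error is at most $4\varepsilon'(1+\log D)^p$, which is below $\varepsilon$ for large $C'$. ∎

### B.5 Proof of Theorem 4

Condition on the start of a phase $j$ that is completed, so that $n_j\le T$. The phase uses at most $2n_j$ evaluations. For $x\in A_j$, the fit has the form $\hat P(x)=\sum_tb_t(x)y_t$, where the $y_t$ are the observations. The design property gives $\sum_tb_t(x)^2\le N/n_j$, and hence $\sum_t|b_t(x)|\le\sqrt{2N}$.

By Theorem 3, $f$ is within $1/T$ of $\mathcal P_D$. The bias of $\hat P$ on $A_j$ is therefore at most $(1+\sqrt{2N})/T$.

The noise part of $\hat P$ is a polynomial in $\mathcal P_D$, and its value at each point of $A_j$ is $\sqrt{N/n_j}$-sub-Gaussian. There are at most $2N$ phases, since $N\ge\log T$. Proposition 3 and a union bound show that, with probability at least $1-\delta$, we have $|\hat P-f|\le e_j$ on $A_j$ in every completed phase.

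On this event, $x^*$ is never eliminated, and every point of $A_{j+1}$ is a $4e_j$-maximizer. Therefore
$$R_T\le2N^2\Delta+\sum_{j:\,n_j\le T}8n_{j+1}e_j\le2N^2\Delta+C\sqrt{TN\log(N/\delta)}.\qquad∎$$

### B.6 Proof of Theorem 5

We construct the functions required by Proposition 4. A *gadget* is a labelled set with a test input, and with centers in the Nyström case. Its *curve* is the prediction (1) or (2), computed with prescribed values of $n\lambda$ and $m\eta$.

Take gadgets with at most $n$ points in total and, in the Nyström case, exactly $m$ centers. Translate them far apart, and fill the training set up to size $n$ with isolated inputs of label $0$. As the separation grows, all matrices converge uniformly on $X$ to block diagonal ones. The matrices being inverted remain uniformly positive definite. So the atoms of this single training set approximate the gadget curves arbitrarily well.

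Only finitely many atoms are needed. It therefore suffices to establish (8) with gadget curves around an arbitrary $x^0\in X$, at the cost of halving $\beta$ and enlarging $C_0$.

#### Part (a)

Let $r=n\lambda\in[1,2]$ and $s_l=e^{-x_l}$, and let $H$ be a large parameter.

**Step 1: a lattice produces a logistic curve.** Let $\Lambda=H^{-1}\mathbb Z^p$. For $a\in[3H,6H]^p$, put $\omega_l=2\sqrt{a_l}$ and $u(z)=\cos\langle\omega,z\rangle$. Convolution with $k_x$ on $\Lambda$ multiplies $u$ by a number $S$. Poisson summation gives
$$S=H^p\prod_l\sqrt{\pi s_l}\;e^{-\langle a,s\rangle}\big(1+O(e^{-H^2})\big).$$
Hence
$$\phi_a(x):=\log(r/S)=\langle a,s\rangle+\vartheta(x)+O(e^{-H^2}),\tag{13}$$
where $\vartheta=O(\log H)$ does not depend on $a$. For large $H$, we have $H\le\phi_a\le17pH$ on $X$.

Put $\mu_*=\lceil e^{18pH}\rceil$, $\gamma=e^{-19pH}$ and $R=\gamma^{-2}$. For an integer $1\le\mu\le2\mu_*$, the gadget consists of $\mu$ copies of every $z\in\Lambda$ with $|z|\le R$, labelled $u(z)$. Its test input is $0$. We claim that its curve is
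$$\psi_{a,\mu}(x)=\sigma(\log\mu-\phi_a(x))+O(e^{-H^2}),\qquad\sigma(y)=\frac1{1+e^{-y}}.\tag{14}$$

Taking $\mu$ copies is equivalent to using the ridge term $r'=r/\mu$. Let $G$ be the kernel matrix of the distinct points plus $r'I$. Then $Gu=(S+r')u-b$, where $b(z)=\sum_{z'\in\Lambda,\,|z'|>R}k_x(z,z')u(z')$. The prediction is
$$1-r'(G^{-1}u)_0=\frac S{S+r'}-\frac{r'}{S+r'}(G^{-1}b)_0.$$
The first term is the logistic function in (14).

To bound the second, let $\Theta=\operatorname{diag}(e^{-\gamma|z|})$. Since $\sum_{z\in\Lambda}k_x(z,0)e^{2|z|}\le CH^p$, row and column sums give
$$\|\Theta G\Theta^{-1}-G\|\le C\gamma H^p\le r'/2,\qquad|(\Theta b)(z)|\le CH^pe^{-\gamma R}.$$
Thus $|(G^{-1}b)_0|\le2|\Theta b|/r'\le e^{O(H)-1/\gamma}$, which proves (14).

**Step 2: logistic curves produce fast oscillations.** Let $\chi(y)=\sigma(y+\log2)-\sigma(y)$. It satisfies $|\chi'|\le\chi\le e^{-|y|}$. Choose $\tau\in[H/9,H/8]$ to be an odd multiple of $\pi/\log2$. The Fourier transform of $\sigma'$ is $\pi\tau/\sinh(\pi\tau)$, so
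$$\hat\chi(\tau):=\int\chi(y)e^{-i\tau y}dy=\frac{2\pi i}{\sinh(\pi\tau)},\qquad|\hat\chi(\tau)|\ge e^{-0.4H}.$$

Let $\Phi(\mu)=\mu^{-1-i\tau}\chi(\log\mu-\phi_a)$. Its integral over $(0,\infty)$ is $\hat\chi(\tau)e^{-i\tau\phi_a}$. The integrals of $|\Phi|$ over $(0,1)$ and $(\mu_*,\infty)$ are each at most $e^{-H}$. Also $|\Phi'(\mu)|\le(2+\tau)e^{-H}/\mu$. Comparing the sum with the integral and using (14), we obtain
$$\sum_{\mu=1}^{\mu_*}\mu^{-1-i\tau}(\psi_{a,2\mu}-\psi_{a,\mu})=\hat\chi(\tau)e^{-i\tau\phi_a}+O(H^2e^{-H}).$$
The coefficients on the left have $\ell_1$ norm $O(H)$. With $\beta_0=e^{-H/2}$, it follows that $\beta_0e^{-i\tau\phi_a}$ is within $O(\beta_0e^{-H/2})$ of a complex unit combination of curves.

**Step 3: oscillations produce bumps.** Let $J=\lfloor3H\tau/(p+1)\rfloor\asymp H^2$. Take $a=3H\mathbf 1+\nu/\tau$ with $\nu\in\{0,\dots,(p+1)(J-1)\}^p$. By (13),
$$e^{-i\tau\phi_a(x)}=e^{i\vartheta_1(x)}e^{-i\langle\nu,s\rangle}+O(He^{-H^2}),$$
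where $\vartheta_1$ is real and does not depend on $\nu$. The function
$$U(y)=\prod_{l=1}^p\Big(\frac1J\sum_{j=0}^{J-1}e^{-ijy_l}\Big)^{p+1}$$
is a convex combination of the exponentials $e^{-i\langle\nu,y\rangle}$. It satisfies $U(0)=1$ and $|U(y)|\le C(1+J\|y\|_\infty)^{-p-1}$ for $\|y\|_\infty\le\pi$.

Let $s^0$ correspond to $x^0$. By Step 2, some real unit combination of curves equals
$$\beta_0\operatorname{Re}\big[e^{i(\vartheta_1(x)-\vartheta_1(x^0))}U(s-s^0)\big]+O(\beta_0e^{-H/2}).$$
We have $\|s-s^0\|_\infty<\pi$, $\|s-s^0\|_\infty\asymp\|x-x^0\|_\infty$ and $e^{-H/2}=o(J^{-p-1})$. So (8) holds with $\beta=\beta_0/2$, and all curves are bounded by $2$.

Together, the gadgets contain $e^{O(H)}$ points. Choose $H=c'\min\{\log(1/\lambda),\log(1/\varepsilon)\}$, or $H=c'\min\{\log(1/\lambda),\log T\}$ for the regret bound. For small $c'$, the gadgets fit into one training set and the conditions of Proposition 4 hold. Since $J^p\asymp H^{2p}$, part (a) follows.

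#### Part (b)

Let $n=\lceil(4p+6)/(\kappa\lambda)\rceil$ and $\gamma=\sqrt{n\lambda}\asymp\kappa^{-1/2}$. Write $e_0,\dots,e_p$ for the coordinate vectors and put $t_l=e^{x_l}$.

**Step 1: a gadget with a narrow resonance.** The centers are $\pm\tilde z$, where $\tilde z=\gamma(e_0+\dots+e_p)$. For $y\in[0,4]^p$, the training inputs are $\pm\tilde z$ and $\pm(e_l-y_le_0)$ for $l=1,\dots,p$. The labels are $\pm\gamma$ at $\pm(e_1-y_1e_0)$ and zero elsewhere. The test input is $e_0$.

Each gadget has $2p+2$ points. A training set made of well separated gadgets therefore has $\|K_x\|\le2p+3\le(\kappa-1)n\lambda$, so its sketch has level $\kappa$.

By symmetry, the predictor is a multiple of $\varphi(z)=(k_x(z,\tilde z)-k_x(z,-\tilde z))/\gamma$. Direct computation gives $\varphi(e_0)\asymp1$, $\varphi(\tilde z)\asymp\gamma$ and
$$\varphi_l:=\varphi(e_l-y_le_0)=\frac2\gamma\,e^{-t_l-y_l^2-\|\tilde z\|_x^2}\sinh\big(2\gamma(t_l-y_l)\big).$$
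Solving the resulting scalar least squares problem, the curve is
$$\psi_y(x)=\frac{\gamma\,\varphi(e_0)\,\varphi_1}{\varphi_1^2+Q^2}=\gamma\,\varphi(e_0)\operatorname{Re}\frac1{\varphi_1+iQ},$$
where $Q>0$ and
$$Q^2=\sum_{l\ge2}\varphi_l^2+\varphi(\tilde z)^2+\gamma\varphi(\tilde z)+m\eta.$$
Since $m\eta\le n\lambda=\gamma^2$, we have
$$|\varphi_1+iQ|\asymp\gamma+\|t-y\|_\infty.\tag{15}$$
In particular, $\psi_y=O(1)$.

**Step 2: finite differences remove the tails.** Let $\nu$ be the odd number in $\{p,p+1\}$. Only $\varphi_1$ depends on $y_1$, and its derivatives up to order $\nu$ are bounded. The chain rule gives
$$\partial_{y_1}^\nu\psi_y=\gamma\,\varphi(e_0)\Big[-\nu!\,(\partial_{y_1}\varphi_1)^\nu\operatorname{Re}\big((\varphi_1+iQ)^{-\nu-1}\big)+O\big(|\varphi_1+iQ|^{-\nu}\big)\Big].\tag{16}$$

Let $t^0$ correspond to $x^0$. Let $\Psi$ be $2^{-\nu}$ times the $\nu$-th forward difference of $\psi_y$ in $y_1$, taken at $y=t^0$ with step $c''\gamma$. This is a unit combination of curves. At each $x$, it equals $(c''\gamma/2)^\nu$ times the derivative (16) at an intermediate value of $y_1$. By (15),
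$$|\Psi(x)|\le C\big(1+\|x-x^0\|_\infty/\gamma\big)^{-\nu-1}.$$

At $x=x^0$ and all intermediate values of $y_1$, we have $Q\asymp\gamma$, $|\varphi_1|\le Cc''\gamma$ and $|\partial_{y_1}\varphi_1|\asymp1$. Since $\nu+1$ is even, $(iQ)^{-\nu-1}$ is real. For small $c''$, the real part in (16) therefore has modulus of order $\gamma^{-\nu-1}$. It dominates the error term when $\kappa$ is large. Thus $|\Psi(x^0)|\ge c$, and one of $\pm\Psi$ satisfies (8) with $\beta\asymp1$ and $J=1/\gamma\asymp\sqrt\kappa$.

**Step 3: assembly.** Give each gadget its own training set of size $n$, with $m=2$, and apply Proposition 4. This proves both bounds.

The gadgets contain $O(\kappa^{p/2})$ points in total. If $\kappa\le c\lambda^{-2/(p+2)}$, this is at most $n$, so they fit into one training set. The estimates above are uniform in $m\le n$, and we obtain hold-out objectives. ∎

## C EXPANDED DISCUSSION

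**Other kernels.** Lemma 1 also holds for scale mixtures $\int\exp(-s\|z-z'\|_x^2)\,d\pi(s)$, where $\pi$ is a probability measure. In its proof, multiply $\omega$ by $\sqrt s$, with $s\sim\pi$ independent of $\xi$; the weight $w$ is unchanged. Theorem 1, Corollary 1, and Theorems 3 and 4 with degree (6) therefore cover the Matérn and rational quadratic kernels.

**Choosing the centers.** One set of centers can have constant level on all of $X$. For real $x$, the matrix $S_x=K_x+n\lambda I-A_xB_x^{-1}A_x^\top$ is a Schur complement of
$$\mathcal G_x=\begin{pmatrix}K_x+n\lambda I&A_x\\A_x^\top&B_x\end{pmatrix}.$$
The matrix $2\mathcal G_{x^0}$ is admissible for the concatenated list $(Z,\tilde Z)$. If $\|x-x^0\|_\infty\le1/(30L)$, Lemma 1 gives $\mathcal G_x\preceq2\mathcal G_{x^0}$, and hence $S_x\preceq2S_{x^0}$. It thus suffices to control $O(L^p)$ grid points.

At one grid point, let $\phi_i$ be the feature vectors. Keep input $i$ with probability $\pi_i$ equal to its ridge leverage score times a logarithmic factor, capped at one. With high probability (Musco and Musco, 2017),
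$$\sum_i\phi_i\phi_i^*+n\lambda I\preceq2\Big(\sum_{i\text{ kept}}\pi_i^{-1}\phi_i\phi_i^*+n\lambda I\Big).$$
Take as centers the union of these samples over the grid, and suppose that $m\eta\le\lambda/2$. Since $\pi_i\ge1/(2n)$, we have $m\eta\le n\lambda\pi_i$. Woodbury's identity then gives $S_{x^0}\preceq3n\lambda I$ at every grid point. So level $\kappa=6$ is reached with $\tilde O(L^pd_{\rm eff})$ centers, where $d_{\rm eff}=\max_{x\in X}\operatorname{tr}\big(K_x(K_x+n\lambda I)^{-1}\big)$.

**Origin of the techniques.** Complex shape parameters were used for radial basis interpolation by Fornberg and Wright (2004). The route from coercivity to holomorphy and polynomial approximation is familiar from parametric PDEs (Cohen et al., 2011). Comparing regularized kernel matrices through their spectral measures is central to Avron et al. (2017). The exponential weights in Appendices B.3 and B.6 follow Combes and Thomas (1973). To our knowledge, the data-independent logarithmic radius, its $\sqrt\kappa$ version for sketches, the dimension-free bound and the lower bound constructions are new.
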